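\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\tvt}{\mathbf{t}}
\newcommand{\tvf}{\mathbf{f}}
\newcommand{\tvu}{\mathbf{u}}
\newcommand{\Vtwo}{\mathcal{V}_2}
\newcommand{\md}{\mathit{mod}}
\newcommand{\prf}{\mathit{prf}}
\newcommand{\sig}[2]{\Sigma_{\mathrm{#1}}^{#2}}

\title{The Smallest Sets of Two-Valued Interpretations That Bipolar ADFs on $n$ Statements Cannot Realize Have Size $(1+o(1))\,n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bipolar abstract dialectical frameworks (BADFs) realize fewer sets of interpretations than general ADFs. How large must a set of two-valued interpretations be for the difference to show? Over a vocabulary of $n$ statements, with no auxiliary statements allowed, the answer is $(1+o(1))n$. We prove that, for an absolute constant $c$, every non-empty set of at most $n-2^{c\sqrt{\log n}}$ two-valued interpretations is both the set of models and the set of preferred interpretations of one BADF, which can be built in polynomial time. For every large $n$ we construct a set of size $(1+o(1))n$ that no BADF realizes under either semantics. We also show that a non-empty model set of a BADF need not be the set of preferred interpretations of any BADF, in contrast to a result of Linsbichler, Pührer and Strass for general ADFs. The smallest counterexamples again have size $(1+o(1))n$. Other counterexamples force every realizing BADF to have $(1-o(1))2^{n-1}$ unwanted preferred interpretations, which is asymptotically the largest possible number.
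\end{abstract}

\section{Introduction}

Abstract dialectical frameworks (ADFs) extend the argumentation frameworks (AFs) of \citet{Dung} by giving each statement its own Boolean acceptance condition \citep{BW,BESWW}. In a \emph{bipolar} ADF (BADF), every link is a support or an attack. What this restriction costs can be measured by \emph{realizability}: one asks which sets of interpretations occur as the semantics of some framework over a given vocabulary. This line of research began with \citet{DDLW} for AFs and was carried over to ADFs by \citet{Strass14,Strass15} and \citet{Puehrer}.

For two-valued models, \citet{Strass14,Strass15} showed that ADFs realize every set and that BADFs realize every antichain under set inclusion. He also showed that no BADF on three statements realizes the four interpretations of even parity. \citet{LPS} then treated several formalisms and semantics in a common framework. Two of their results are our starting point.
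\begin{itemize}
\item BADFs are strictly less expressive than ADFs under the admissible, complete, preferred and model semantics (their Theorem~8).
\item Every non-empty model set of an ADF is the set of preferred interpretations of some ADF (their Proposition~10).
\end{itemize}
They note that the second result fails for AFs, by a theorem of \citet{LSW}. It holds for frameworks with collective attacks (SETAFs), as one reads off the later characterizations of \citet[Propositions~3 and~4]{DKW}. To our knowledge the remaining case, that of BADFs, has been open.

This paper determines how far the two results can be pushed. The sets that witness the first one have at most five members and use two or three statements. One might expect equally small witnesses over every vocabulary. For two-valued interpretations this is far from true. Over $n$ statements, a witness needs $(1-o(1))n$ members, and $(1+o(1))n$ members suffice, under both the model and the preferred semantics. We know of no earlier lower bound that grows with $n$. Below this threshold, a realizing BADF can be written down in polynomial time, whereas the algorithm of \citet{LPS} searches for a table with $n2^n$ entries.

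The second result does not extend to BADFs. We give a counterexample on seven statements and show that the smallest counterexamples on $n$ statements also have $(1+o(1))n$ members. For large $n$, prescribing the models of a BADF can even force almost $2^{n-1}$ further preferred interpretations.

Both directions rest on the principle that one bipolar statement can account for about one model. For the upper bound on the size of witnesses, we surround unwanted interpretations with models, so that each of them occupies a statement of its own. For the lower bound, we cover the unwanted interpretations using one formula of fixed polarity for each leaf of a decision tree. Covers of this kind are familiar from the monotone theory of \citet{Bshouty}. The new difficulties are to assign the formulas to statements that are able to enforce them, and to do so without creating further preferred interpretations.

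After fixing notation in Section~\ref{sec:prelim}, we give the realizations in Section~\ref{sec:pos} and the counterexamples in Section~\ref{sec:neg}. Section~\ref{sec:expr} combines them, and Section~\ref{sec:disc} discusses related work and what remains open.

\section{Preliminaries}\label{sec:prelim}

Logarithms are to base 2. We use the inequality of \citet{Hoeffding}: a sum of $r$ independent uniform bits deviates from $r/2$ by at least $t$ with probability at most $2\exp(-2t^2/r)$.

\paragraph{Interpretations}
Throughout, $A$ is a vocabulary of $n$ statements. An interpretation is a map $s:A\to\{\tvt,\tvf,\tvu\}$, and $a$ is \emph{undecided} in $s$ if $s(a)=\tvu$. We write $s\leq_i s'$ if $s'$ agrees with $s$ on all statements that are not undecided in $s$. The set of two-valued interpretations is $\Vtwo$. The \emph{completions} of $s$ are the members of $[s]_2=\{x\in\Vtwo\mid s\leq_i x\}$.

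For $v\in\Vtwo$, the interpretation $\bar v$ has all values reversed. By $\ell^v_a$ we denote the literal, $a$ or $\neg a$, that is true in $v$. For $P\subseteq A$ we put $\phi_v^P=\bigwedge_{a\in P}\ell^v_a$, which expresses agreement with $v$ on $P$.

\paragraph{Frameworks and Semantics}
An ADF $D$ assigns to each $a\in A$ a propositional formula $\varphi_a$ over $A$. It is \emph{bipolar} if for all $a,b\in A$ the function given by $\varphi_a$ is non-decreasing in $b$ (support) or non-increasing in $b$ (attack). This includes the case $b=a$. Call a formula \emph{polarized} if no statement occurs with both signs in its negation normal form. An ADF with polarized formulas is bipolar.

We say that $a$ \emph{moves} $x\in\Vtwo$ if $x(\varphi_a)\neq x(a)$. In these terms, the usual definitions \citep{BESWW} read as follows. An interpretation $s$ is
\begin{itemize}
\item \emph{admissible} if every statement that moves a completion of $s$ is undecided in $s$;
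\item \emph{preferred} if it is $\leq_i$-maximal among the admissible interpretations;
\item a \emph{model} if it is two-valued and no statement moves it.
\end{itemize}
The sets of preferred interpretations and of models are $\prf(D)$ and $\md(D)$. Clearly
\begin{equation}\label{eq:modprf}
\md(D)=\prf(D)\cap\Vtwo .
\end{equation}

For a literal $\ell$ on $a$, the notation $\ell\Leftarrow\psi$ defines $\varphi_a=\psi$ if $\ell=a$, and $\varphi_a=\neg\psi$ if $\ell=\neg a$. We call $\ell$ the \emph{target} of $a$. In both cases $a$ moves $x$ iff $x(\ell)\neq x(\psi)$, and $\varphi_a$ is polarized iff $\psi$ is. By $\psi[a/v(a)]$ we mean $\psi$ with the constant $v(a)$ substituted for $a$.

\paragraph{Realizability}
For $\sigma\in\{\md,\prf\}$, the signatures $\sig{ADF}{\sigma}$ and $\sig{BADF}{\sigma}$ consist of the sets $\sigma(D)$, where $D$ ranges over the ADFs and the BADFs on $A$, respectively. Every $V\subseteq\Vtwo$ belongs to $\sig{ADF}{\md}$ \citep{Strass15}, and every non-empty $V\subseteq\Vtwo$ belongs to $\sig{ADF}{\prf}$ \citep[Proposition~10]{LPS}.

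\section{Realizing Small Sets}\label{sec:pos}

In this section $V\subseteq\Vtwo$ is a set with $m\geq1$ members, and
\[
\lambda=\lfloor\log m\rfloor+1,\qquad h=\bigl\lceil\sqrt{2\lambda}\,\bigr\rceil .
\]
Thus $2^\lambda>m$ and $2\leq h\leq2\lambda$.

\begin{theorem}\label{thm:pos}
Let $V\subseteq\Vtwo$ have $m\geq1$ members.
\begin{enumerate}
\item If $n\geq m$ and some statement has the same value in all members of $V$, then there is a BADF $D$ with $\md(D)=V$.
\item If $n\geq m+6\lambda$, then there is a BADF $D$ with $\md(D)=V$.
\item If $n\geq m+9\lambda2^h$, then there is a BADF $D$ with $\md(D)=\prf(D)=V$.
\end{enumerate}
In each case, $D$ has acceptance formulas of size $O(n)$ and can be computed in polynomial time from a list of the members of $V$.
\end{theorem}

We first develop two tools and then treat the two semantics in turn.

\subsection{A Decision Tree}

Fix some $w\in V$. Let $T,Y\subseteq A$ be disjoint sets such that any two distinct members of $V$ differ outside $T\cup Y$. For the model semantics both sets will be empty. We partition $\Vtwo$ by a decision tree that is grown in three stages.
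\begin{enumerate}
\item Query all statements of $T$. We call the resulting $2^{|T|}$ cells \emph{regions}. A region is \emph{void} if it contains no member of $V$.
\item Start with $B=\emptyset$. As long as some cell contains two members of $V$ that differ on a statement $b\notin T\cup Y\cup B$, split this one cell on $b$ and add $b$ to $B$. The final cells other than the void regions are called \emph{clusters}. Put $R=A\setminus(T\cup Y\cup B)$.
\item As long as some cell contains two members of $V$, split it on a statement of $B$ on which they differ.
\end{enumerate}
Members of $V$ in the same cluster agree on $R$. Since they differ outside $T\cup Y$, Stage~3 is always possible. In Stages~2 and~3, both parts of each split contain members of $V$. Hence every leaf other than a void region contains exactly one member.

For $v\in V$, let $P_v$ be the set of statements queried on the path to $v$, and let $Q_v$ be the set of those queried in the first two stages. Then $T\subseteq Q_v\subseteq P_v\subseteq T\cup B$. Define
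\[
\varepsilon_v=\phi_v^{P_v}\wedge\neg\phi_v^{A\setminus(P_v\cup R)},
\qquad
\rho_v=\phi_v^{Q_v}\wedge\neg\phi_v^{R}.
\]
No statement of $R$ occurs in $\varepsilon_v$, and $\rho_v$ depends only on the cluster of $v$. In negation normal form, both formulas use only the literals
\begin{equation}\label{eq:lits}
\ell^v_a\quad(a\in P_v)\qquad\text{and}\qquad\neg\ell^v_a\quad(a\notin P_v).
\end{equation}

A cluster is \emph{straight} if, at each query of Stage~2, the path to it takes the branch that agrees with $w$. Each non-void region contains exactly one straight cluster, and the cluster of $w$ is straight. To every other cluster, assign the last statement of Stage~2 at which its path disagrees with $w$. This is a bijection onto $B$. Indeed, each $b\in B$ is queried at exactly one node of Stage~2, and its cluster is found by disagreeing with $w$ at that node and following $w$ afterwards.

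For each $b\in B$, choose $v_b\in V$ in the cluster belonging to $b$. Then $b\in Q_{v_b}$ and $v_b(b)\neq w(b)$. The set $V'=V\setminus\{v_b\mid b\in B\}$ contains $w$ and satisfies
\begin{equation}\label{eq:count}
|R|-|V'|=n-m-|T|-|Y| .
\end{equation}

\begin{lemma}\label{lem:tree}
All formulas $\varepsilon_v$ and $\rho_v$ are false throughout $V$. For every $x\in\Vtwo\setminus V$, one of the following holds:
\begin{enumerate}
\item[(a)] $x$ lies in a void region, or satisfies $\rho_v$ for some $v\in V$ in a straight cluster;
\item[(b)] for some $b\in B$, $x$ satisfies $\varepsilon_{v_b}\vee\rho_{v_b}$ and $x(b)\neq w(b)$;
\item[(c)] for some $v\in V'$, $x$ satisfies $\varepsilon_v$ and agrees with $v$ on $R$.
\end{enumerate}
\end{lemma}
\begin{proof}
A member of $V$ that satisfies $\phi_v^{P_v}$ equals $v$, and one that satisfies $\phi_v^{Q_v}$ agrees with $v$ on $R$. This gives the first claim.

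Let $x\notin V$ lie in a non-void region, say in the leaf of $v$. If $x$ and $v$ differ on $R$, then $x$ satisfies $\rho_v$. We get (a) if the cluster of $v$ is straight, and (b) otherwise. If they agree on $R$, then $x$ satisfies $\varepsilon_v$ because $x\neq v$. We get (c) if $v\in V'$, and (b) otherwise. In both occurrences of (b), the condition $x(b)\neq w(b)$ follows from $b\in Q_{v_b}$.
\end{proof}

Cases (b) and (c) are now easy to exclude. Given distinct statements $a_v\in R$ for $v\in V'$, we can use the conditions
\begin{align}
\ell^w_b&\Leftarrow\ell^w_b\vee(\varepsilon_{v_b}\vee\rho_{v_b})[b/v_b(b)] &&(b\in B),\label{eq:B}\\
\neg\ell^v_{a_v}&\Leftarrow\neg\ell^v_{a_v}\vee\varepsilon_v &&(v\in V').\label{eq:L}
\end{align}
They are polarized by \eqref{eq:lits}. Statement $b$ moves $x$ iff its target is false in $x$ and $x$ satisfies $\varepsilon_{v_b}\vee\rho_{v_b}$. Statement $a_v$ moves $x$ iff its target is false in $x$ and $x$ satisfies $\varepsilon_v$. So these $m$ statements move no member of $V$, and they move every $x$ in case (b) or (c).

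\subsection{Switched Odd Cycles}

For case (a) we use a variant of the familiar attack cycle of length three. Its nodes are blocks of statements, and it can be switched on by a formula.

\begin{definition}\label{def:cycle}
A \emph{cycle} is a set $G\subseteq A$ divided into three blocks $G_0,G_1,G_2$ of size $\lambda$. As $2^\lambda>m$, we can fix $g\in\Vtwo$ such that each \emph{block formula} $\gamma_i=\phi_g^{G_i}$ is false throughout $V$. A \emph{trigger} for $G$ is a polarized formula $\omega$ that is false throughout $V$ and contains no statement of $G$. The cycle with trigger $\omega$ has the conditions
\[
\ell^g_a\Leftarrow(\ell^g_a\vee\omega)\wedge\neg\gamma_{i-1}\qquad(a\in G_i,\ \text{indices modulo }3).
\]
\end{definition}

\begin{lemma}\label{lem:cycle}
These conditions are polarized and move no member of $V$. If $s$ is admissible in an ADF containing them, and some completion of $s$ satisfies $\omega$, then all of $G$ is undecided in $s$.
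\end{lemma}
\begin{proof}
The three parts of each condition use disjoint sets of statements, and on $V$ the right-hand side reduces to $\ell^g_a$. This proves the first claim.

Since $\omega$ does not mention $G$, every assignment to $G$ that is compatible with $s$ extends to a completion satisfying $\omega$. There the right-hand side for $a\in G_i$ equals $\neg\gamma_{i-1}$. Call $a$ \emph{on} if $s(a)=g(a)$, and \emph{off} if $s(a)=\bar g(a)$. If some $a\in G_i$ is off, then $\gamma_{i-1}$ holds under all compatible assignments, so all of $G_{i-1}$ is on. If some $a\in G_i$ is on, then $\gamma_{i-1}$ fails under all of them, so some statement of $G_{i-1}$ is off.

Thus, unless all of $G$ is undecided, some block $G_i$ has a statement that is off. Then all of $G_{i-1}$ is on, some statement of $G_{i-2}$ is off, and all of $G_{i-3}=G_i$ is on. This is a contradiction.
\end{proof}

\subsection{Model Semantics}

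\begin{proof}[Proof of Theorem~\ref{thm:pos}, parts 1 and 2]
Take $T=Y=\emptyset$. There is a single region, and its straight cluster is that of $w$. Statements for which we specify no condition get $\varphi_a=a$ and move nothing.

(1) Let $z$ be constant on $V$. It is never queried, so $z\in R$. By \eqref{eq:count} we can choose distinct $a_v\in R$ for $v\in V'$, with $a_w=z$. Use \eqref{eq:B} and \eqref{eq:L}, but replace the condition of $z$ by the polarized condition
\[
\neg\ell^w_z\Leftarrow\ell^w_z\wedge(\varepsilon_w\vee\rho_w)[z/w(z)] .
\]
Then $z$ moves $x$ iff $x(z)\neq w(z)$ or $x$ satisfies $\varepsilon_w\vee\rho_w$. So $z$ moves no member of $V$, and it covers case (a) as well as case (c) for $v=w$. Lemma~\ref{lem:tree} gives $\md(D)=V$.

(2) By \eqref{eq:count}, $R$ has room for the statements $a_v$ and two cycles $G^1,G^2$, all disjoint. Use \eqref{eq:B} and \eqref{eq:L}, and give the cycles the triggers
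\[
\omega^1=\phi_w^{Q_w}\wedge\neg\phi_w^{R\setminus G^1},\qquad
\omega^2=\phi_w^{Q_w}\wedge\neg\phi_w^{G^1}.
\]
Their disjunction is equivalent to $\rho_w$, so both are false throughout $V$. No member of $V$ is moved. By Lemma~\ref{lem:cycle}, no model satisfies $\rho_w$, which excludes case (a). Hence $\md(D)=V$.
\end{proof}

\begin{example}
Let $A=\{a,b,c,z\}$, and let $V$ consist of the four interpretations in which $z$ is false and an even number of $a,b,c$ are true. Take the all-false interpretation as $w$. Stage~2 can query $a$, then $b$ where $a$ is false and $c$ where $a$ is true. Part~1 yields
\begin{align*}
\varphi_a&\equiv a\wedge(c\vee(b\wedge\neg z)),&
\varphi_b&\equiv b\wedge(a\vee(c\wedge\neg z)),\\
\varphi_c&\equiv c\wedge(\neg a\vee(\neg b\wedge\neg z)),&
\varphi_z&\equiv\neg z\wedge\neg a\wedge\neg b\wedge c .
\end{align*}
Each statement removes exactly one of the four odd interpretations with $z$ false.
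\end{example}

\subsection{Preferred Semantics}

The frameworks above may have admissible interpretations that extend to no model. To rule these out, we make undecidedness spread from any triggered cycle to all statements outside $B$. The sets $T$ and $Y$ then prevent the statements of $B$ from contradicting $w$.

\begin{proof}[Proof of Theorem~\ref{thm:pos}, part 3]
\emph{Choice of $T$ and $Y$.} Some set of at most $m-1$ statements distinguishes the members of $V$ \citep[cf.][]{Bondy}: keep adding a statement that splits a class of members not yet distinguished. Outside this set, pick $S\subseteq A$ with $|S|=h2^h$. Since
\[
\binom{h2^h}{h}\geq2^{h^2}\geq2^{2\lambda}>m^2,
\]
some $T\subseteq S$ of size $h$ is not of the form $\{a\in S\mid v(a)=v'(a)\}$ with $v,v'\in V$. Put $Y=S\setminus T$ and build the decision tree. By the choice of $T$, for each $v\in V$ the formula
\[
\nu_v=\phi_v^T\wedge\phi_{\bar v}^Y
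\]
is false throughout $V$. As $T\subseteq P_v$ and $Y\cap P_v=\emptyset$, it uses only literals from \eqref{eq:lits}.

\emph{The cycles.} By \eqref{eq:count} and $2\leq h\leq2\lambda$,
\[
|R|-|V'|\geq(9\lambda-h)2^h\geq7\lambda2^h\geq3\lambda(2\cdot2^h+1).
\]
So we can choose in $R$, all disjoint, the statements $a_v$ for $v\in V'$, one cycle $G^*$, and two cycles $G^{\tau,1},G^{\tau,2}$ for each region $\tau$. For $j=1,2$, let $\alpha_j$ be the block formula of $G^*_j$. Partition $R$ into $R_1$ and $R_2$ such that $R_j$ contains $G^*_j$ and all the cycles $G^{\tau,j}$.

The trigger of $G^{\tau,j}$ is $\alpha_j\vee\chi^{\tau,j}$. If $\tau$ is void, $\chi^{\tau,j}$ is the conjunction of literals on $T$ that describes $\tau$. Otherwise
\[
\chi^{\tau,j}=\phi_v^{Q_v}\wedge\neg\phi_v^{R\setminus R_j},
\]
where $v\in V$ lies in the straight cluster of $\tau$. In this case $\chi^{\tau,1}\vee\chi^{\tau,2}\equiv\rho_v$. The formulas $\alpha_j$ and $\chi^{\tau,j}$ are polarized and false throughout $V$. They share no statement, and neither mentions $G^{\tau,j}$. So their disjunction is indeed a trigger.

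The trigger of $G^*$ is the disjunction of the block formulas $\gamma_0$ of all other cycles. It meets Definition~\ref{def:cycle} because the cycles are disjoint.

\emph{The other conditions.} Call a statement \emph{passive} if it is not in $B$, not in a cycle, and not one of the $a_v$. In particular, all of $T\cup Y$ is passive. Set
\begin{align*}
\ell^w_b&\Leftarrow\ell^w_b\vee(\varepsilon_{v_b}\vee\rho_{v_b}\vee\nu_{v_b})[b/v_b(b)] &&(b\in B),\\
\neg\ell^v_{a_v}&\Leftarrow\varepsilon_v\vee\alpha_1\vee(\neg\ell^v_{a_v}\wedge\neg\alpha_2) &&(v\in V'),\\
a&\Leftarrow\alpha_1\vee(a\wedge\neg\alpha_2) &&(a\text{ passive}).
\end{align*}
The first line is polarized by \eqref{eq:lits}. In the other two, the constituents use disjoint sets of statements. So the resulting ADF $D$ is bipolar. On $V$, each right-hand side has the value of its target. Together with Lemma~\ref{lem:cycle}, this gives $V\subseteq\md(D)$.

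\emph{Correctness.} We claim that every admissible interpretation $s$ has a completion in $V$.

Suppose first that some completion of $s$ satisfies the trigger of some cycle. By Lemma~\ref{lem:cycle}, that cycle is undecided. If it is not $G^*$, then some completion satisfies its block formula $\gamma_0$, and hence the trigger of $G^*$. In either case $G^*$ is undecided. We can therefore alter any completion on $G^*$ so as to give $\alpha_1$ and $\alpha_2$ whatever truth values we like. This has four consequences.
\begin{enumerate}
\item Each $G^{\tau,j}$ is undecided, by Lemma~\ref{lem:cycle}.
\item Each passive statement is undecided. Its right-hand side is true under $\alpha_1$ and false under $\neg\alpha_1\wedge\alpha_2$.
\item Each $a_v$ is undecided. Its right-hand side is true under $\alpha_1$. Since $T$ is non-empty and undecided, some completion disagrees with $v$ on $T$ and so falsifies $\varepsilon_v$. Altering it to satisfy $\neg\alpha_1\wedge\alpha_2$ makes the right-hand side false.
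\item No $b\in B$ has $s(b)=\bar w(b)$. Since $T\cup Y$ is undecided, some completion satisfies $\nu_{v_b}$, and $b$ would move it.
\end{enumerate}
Hence $w\in[s]_2$.

Suppose now that no completion of $s$ satisfies a trigger. Then no completion falls under case (a) of Lemma~\ref{lem:tree}. Choose $x\in[s]_2$ that satisfies as many targets of statements in $B\cup\{a_v\mid v\in V'\}$ as possible. If $x\notin V$, then case (b) or (c) applies. So one of these statements has a false target and a true right-hand side in $x$. It moves $x$ and is thus undecided in $s$. Flipping it gives a completion that satisfies one more target, a contradiction. Hence $x\in V$, and the claim is proved.

Members of $V$ are admissible, so the claim gives $\prf(D)\subseteq V$. With $V\subseteq\md(D)\subseteq\prf(D)$, the three sets are equal.
\end{proof}

In all three parts, each statement occurs a bounded number of times in each acceptance formula. The tree has at most $m-1$ splits after Stage~1, and $2^{|T|}\leq n$. The set $T$ is found by trying at most $m^2+1$ candidates, and each block formula by trying at most $m+1$. This proves the last assertion of Theorem~\ref{thm:pos}.

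\section{Sets That Cannot Be Realized}\label{sec:neg}

For $x,p\in\Vtwo$, let $[x,p]$ be the set of two-valued interpretations that agree with $x$ wherever $x$ and $p$ agree. We use bipolarity only through the following consequence of monotonicity.

\begin{lemma}\label{lem:corner}
Each statement $a$ of a BADF has two \emph{corners} $p_a,\bar p_a\in\Vtwo$ with the following property. If $a$ moves $x$, and $p$ is the corner with $p(a)=x(a)$, then $[x,p]$ contains no model.
\end{lemma}
\begin{proof}
Put $p_a(a)=\tvf$. For $b\neq a$, put $p_a(b)=\tvt$ if $\varphi_a$ is non-decreasing in $b$, and $p_a(b)=\tvf$ otherwise. Let $a$ move $x$. If $x(a)=\tvf$, then $\varphi_a$ is true in $x$ and stays true when values are changed towards $p_a$. So $a$ moves all of $[x,p_a]$. If $x(a)=\tvt$, then $\varphi_a$ is false throughout $[x,\bar p_a]$ in the same way.
\end{proof}

\subsection{Parity}

The following shows that part~1 of Theorem~\ref{thm:pos} is exactly tight for infinitely many $n$. The case $d=n=3$ is the example of \citet{Strass14,Strass15}.

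\begin{proposition}\label{prop:parity}
Let $E\subseteq A$ have odd size $d\geq3$. Let $V$ consist of the $2^{d-1}$ two-valued interpretations whose true statements form a subset of $E$ of even size. Then $V\in\sig{BADF}{\md}$ iff $n\geq|V|$.
\end{proposition}
\begin{proof}
If $n\geq2^{d-1}$, then $n>d$ and Theorem~\ref{thm:pos}(1) applies. Conversely, let a BADF have model set $V$. For each odd set $O\subseteq E$, choose a statement $a_O$ that moves the interpretation $x$ making exactly $O$ true. Flipping any statement of $E$ turns $x$ into a model. By Lemma~\ref{lem:corner}, one corner of $a_O$ therefore agrees with $x$ on $E$. So $a_O=a_{O'}$ implies $O'=O$ or $O'=E\setminus O$. The latter set is even, and hence the $2^{d-1}$ statements $a_O$ are distinct.
\end{proof}

\subsection{Forcing Preferred Interpretations}

We now use the same idea to occupy all statements but one. The last statement then has to remove a pair of neighboring interpretations on its own, which creates a preferred interpretation.

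Let $A$ be the disjoint union of $E$, $\{y\}$ and $F$, and put $e=|E|$. For $X\subseteq E$, the interpretations $X^0$, $X^1$ and $X^{\tvu}$ make $X$ true and $(E\setminus X)\cup F$ false. They give $y$ the value $\tvf$, $\tvt$ and $\tvu$, respectively. For subsets of $E$ we write $\bar X=E\setminus X$ and $[X,P]=\{U\mid X\cap P\subseteq U\subseteq X\cup P\}$. Two sets are \emph{neighbors} if they differ in one element. The \emph{$E$-part} of $x\in\Vtwo$ is the set of statements of $E$ that are true in $x$.

\begin{definition}\label{def:gap}
Partition $2^E$ into a downward closed family $L_0$, an upward closed family $L_1$, and a remainder $Z$. Let $I\subseteq L_0\cup L_1$, and put $M_i=L_i\setminus I$ and $M=M_0\cup M_1$. A set $H\in Z$ is \emph{shielded} if, for all $O\in I$ and $P\in\{O,\bar O\}$, the interval $[H,P]$ meets both $M_0$ and $M_1$. These data form a \emph{gap system} if the following hold.
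\begin{enumerate}
\item[(G1)] For $O\in I\cap L_i$, all neighbors of $O$ lie in $M_i$, and $\bar O\notin I$.
\item[(G2)] There are shielded sets $H_1,H_2$ such that, for every $P\subseteq E$ for which $[H_1,P]$ avoids $M$, both $[H_2,P]$ and $[H_2,\bar P]$ meet $M$.
\end{enumerate}
The interpretation set of the system is $V=\{X^0\mid X\in M_0\}\cup\{X^1\mid X\in M_1\}$.
\end{definition}

By (G2), this set $V$ is non-empty.

\begin{proposition}\label{prop:gap}
Let $V$ be the interpretation set of a gap system.
\begin{enumerate}
\item If $|I|=n$, then $V\notin\sig{BADF}{\md}$.
\item If $|I|=n-1$, then $V\in\sig{BADF}{\md}\setminus\sig{BADF}{\prf}$. Moreover, $H^{\tvu}\in\prf(D)$ for every shielded set $H$ and every BADF $D$ with $\md(D)=V$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $D$ be a BADF with $\md(D)=V$. For $O\in I\cap L_i$, choose a statement $a_O$ that moves $O^i$. By (G1), flipping any statement of $E$ turns $O^i$ into a model. By Lemma~\ref{lem:corner}, the corners of $a_O$ have the $E$-parts $O$ and $\bar O$. Since $\bar O\notin I$, the statements $a_O$ are distinct.

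Let $H$ be shielded and $j\in\{0,1\}$. If $p$ is either corner of $a_O$, with $E$-part $P$, then $[H^j,p]$ contains $U^j$ for every $U\in[H,P]$. One of these is a model, because $[H,P]$ meets $M_j$. So no $a_O$ moves $H^j$. But $H^j\notin V$, so some other statement moves it. Shielded sets exist, and therefore $n>|I|$. This proves (1).

Now let $|I|=n-1$, and let $c$ be the only statement that is not an $a_O$. For every shielded $H$, both $H^0$ and $H^1$ are moved by $c$ and by no other statement. Suppose that $c\neq y$. Then $H^0$ and $H^1$ agree on $c$, so Lemma~\ref{lem:corner} applies to both with the same corner. If $P$ is its $E$-part, then $[H,P]$ avoids both $M_0$ and $M_1$. The sets $P$ obtained in this way for $H_1$ and $H_2$ are equal or complementary, which contradicts (G2). Thus $c=y$, and $H^{\tvu}$ is admissible. Its only proper extensions are $H^0$ and $H^1$, which are not models, so it is preferred.

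A BADF with $\prf(D)=V$ would have $\md(D)=V$ by \eqref{eq:modprf}, and hence the preferred interpretation $H_1^{\tvu}\notin V$. So $V\notin\sig{BADF}{\prf}$.

It remains to realize $V$ as a model set. Write $X$ for the $E$-part of an interpretation $x$, and let $\langle\cdot\rangle$ denote a formula over $E$ that expresses the enclosed property of $X$. Put
\[
\varphi_y=\langle X\in L_1\rangle\vee\bigl(\neg y\wedge\langle X\notin L_0\rangle\bigr).
\]
This is non-decreasing in the statements of $E$ and non-increasing in $y$. It leaves $x$ unmoved iff either $y$ is false and $X\in L_0$, or $y$ is true and $X\in L_1$. Next, fix a bijection $a\mapsto O_a$ from $E\cup F$ to $I$. For $a\in F$, put $\varphi_a=\neg a\wedge\langle X=O_a\rangle$. Then $a$ moves $x$ iff $x(a)=\tvt$ or $X=O_a$. For $a\in E$, let $\ell$ be the literal on $a$ that is false when $X=O_a$, and put
\[
\ell\Leftarrow\ell\vee\langle X\setminus\{a\}=O_a\setminus\{a\}\rangle .
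\]
Then $a$ moves $x$ iff $X=O_a$. The resulting ADF is bipolar and has model set $V$.
\end{proof}

\begin{example}\label{ex:seven}
Let $E=\{1,\dots,6\}$ and $F=\emptyset$, so that $n=7$. Writing sets as strings, take
\[
H_1=123,\qquad H_2=124,\qquad I=\{15,\,16,\,25,\,26,\,345,\,346\}.
\]
Let $Z=\{H_1,H_2\}$. Let $L_1$ consist of the proper supersets of $H_1$ or $H_2$, and $L_0$ of the sets that contain neither.

Each $O\in I$ contains exactly one element of $H_1$ and exactly one of $H_2$, so $O$ and its neighbors lie in $L_0$. No two members of $I$ are neighbors or complements. This gives (G1).

Each $O\in I$ also contains exactly one of $5$ and $6$. Hence $P\in\{O,\bar O\}$ is incomparable with $H_j$, and $[H_j,P]$ contains a lower and an upper neighbor of $H_j$. All lower neighbors of $H_j$ lie in $M_0$ and all upper neighbors in $M_1$. So $H_j$ is shielded, and an interval $[H_j,P]$ avoids $M$ only for $P=H_j$. As $H_2\notin\{H_1,\bar H_1\}$, this gives (G2).

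We obtain a set of $56$ interpretations on seven statements that lies in $\sig{BADF}{\md}\setminus\sig{BADF}{\prf}$.
\end{example}

\subsection{Extremal Gap Systems}

\begin{theorem}\label{thm:neg}
For every sufficiently large $n$, there are non-empty sets $V_1,V_2,V_3\subseteq\Vtwo$ such that:
\begin{enumerate}
\item $V_1\notin\sig{BADF}{\md}$ and $|V_1|\leq n+O(n/\sqrt{\log n})$;
\item $V_2\in\sig{BADF}{\md}\setminus\sig{BADF}{\prf}$ and $|V_2|\leq n+O(n/\sqrt{\log n})$;
\item $V_3\in\sig{BADF}{\md}$, and every BADF $D$ with $\md(D)=V_3$ has at least $(1-2^{-\Omega(n)})\,2^{n-1}$ preferred interpretations outside $V_3$.
\end{enumerate}
\end{theorem}
\begin{proof}
All three sets come from gap systems of the following shape. For some integer $k<e/2$,
\[
L_0=\{X\mid |X|\leq k\},\qquad L_1=\{X\mid |X|\geq e-k\},
\]
and $I$ contains no set of size $k$ or $e-k$. Thus all sets of size $k$ lie in $M_0$, and all sets of size $e-k$ lie in $M_1$. An interval $[H,P]$ contains sets of every size from $|H\cap P|$ to $|H\cup P|$. This yields two criteria.
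\begin{enumerate}
\item[(i)] A set $H\in Z$ is shielded if $|H\cap P|\leq k$ and $|H\cup P|\geq e-k$ for all $O\in I$ and $P\in\{O,\bar O\}$.
\item[(ii)] Shielded sets $H_1,H_2$ satisfy (G2) if the symmetric differences $H_1\triangle H_2$ and $H_1\triangle\bar H_2$ both have at least $2(e-2k)$ elements.
\end{enumerate}
To see (ii), note that if $H\in Z$ and $[H,P]$ avoids $M$, then all sizes in this interval lie strictly between $k$ and $e-k$. Hence $|H\triangle P|<e-2k$. By the triangle inequality, a failure of (G2) would put $H_1$ at distance less than $2(e-2k)$ from $H_2$ or from $\bar H_2$.

(1) and (2). Choose an odd $e$ with $8n\leq2^e<32n$, and let $F$ have $n-e-1$ elements. Fix $H_1,H_2\subseteq E$ of size $(e-1)/2$ with $|H_1\cap H_2|=\lfloor e/4\rfloor$. Call $O\subseteq E$ \emph{balanced} if, for $j=1,2$, each of the four parts into which $O$ and $H_j$ divide $E$ has at most $0.3e$ elements. By Hoeffding's inequality, only a $2^{-\Omega(e)}$ fraction of all sets are not balanced.

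Let $I_k$ be the family of balanced sets $O$ of odd size with $|O|<k$ or $|O|>e-k$. There are $O(2^e/\sqrt e)$ sets of any one size, so
\[
|I_{(e-3)/2}|=(1-o(1))2^{e-1}\geq n .
\]
Let $k$ be least with $|I_k|\geq n$. Then $k\leq(e-3)/2$, so $H_1,H_2\in Z$. Since $|I_k|>2^e/32$, Hoeffding's inequality gives $e-2k=O(\sqrt e)$. Choose $I\subseteq I_k$ with $n$ members for $V_1$, and with $n-1$ members for $V_2$.

The neighbors of $O\in I$ lie in the same family $L_i$ as $O$. They have even size, as does $\bar O$, so none of these sets is in $I$. Hence (G1) holds. For $P\in\{O,\bar O\}$, balance gives $|H_j\cap P|\leq0.3e\leq k$ and $|H_j\cup P|\geq0.7e\geq e-k$. So $H_1$ and $H_2$ are shielded by (i). Both symmetric differences in (ii) have size $e/2\pm O(1)$, so (G2) holds. Proposition~\ref{prop:gap} now gives the claims about realizability.

It remains to count. Complementation maps $L_0\cup L_1$ to itself and reverses parity, so exactly half of its members are odd. Every odd member lies in $I_{k-1}$, or is not balanced, or has one of the sizes $k-1$, $k$, $e-k$, $e-k+1$. As $|I_{k-1}|<n$, there are at most $n+O(2^e/\sqrt e)$ odd members. Both interpretation sets therefore have size
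\[
|L_0\cup L_1|-|I|\leq2n+O(2^e/\sqrt e)-(n-1)=n+O\bigl(n/\sqrt{\log n}\bigr).
\]

(3) Take $F=\emptyset$, $e=n-1$ and $k=\lfloor0.4e\rfloor$. Let $I$ consist of any $e$ distinct sets of size $\lfloor0.3e\rfloor$. For large $e$, (G1) clearly holds.

Let $H\subseteq E$ be uniformly random. For $O\in I$ and $P\in\{O,\bar O\}$, the expected size of $H\cap P$ is at most $0.35e+1$, and that of $H\cup P$ is at least $0.65e-1$. Apply Hoeffding's inequality and a union bound over the $2e$ sets $P$. With probability $1-2^{-\Omega(e)}$, the set $H$ lies in $Z$ and is shielded by (i).

With probability tending to one, two independent random sets are both shielded and have distance between $0.45e$ and $0.55e$. Since $2(e-2k)\leq0.4e+4$, criterion (ii) gives (G2). Proposition~\ref{prop:gap}(2) now provides one preferred interpretation for each of the $(1-2^{-\Omega(e)})2^e$ shielded sets.
\end{proof}

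Part~3 is asymptotically best possible, even among general ADFs. If two admissible interpretations have a common completion, then their least upper bound is admissible. So distinct preferred interpretations have disjoint sets of completions. Those that are not two-valued have at least two completions each, and hence there are at most $2^{n-1}$ of them.

\section{Expressiveness Results}\label{sec:expr}

For a large vocabulary of $n$ statements, consider the least size of a non-empty set of \emph{two-valued} interpretations in each of the differences
\[
\sig{ADF}{\md}\setminus\sig{BADF}{\md},\qquad
\sig{ADF}{\prf}\setminus\sig{BADF}{\prf},\qquad
\sig{BADF}{\md}\setminus\sig{BADF}{\prf}.
\]
Denote these sizes by $\mu_1(n)$, $\mu_2(n)$ and $\mu_3(n)$, in this order.

\begin{theorem}\label{thm:main}
For $i=1,2,3$ and all sufficiently large $n$,
\[
n-2^{O(\sqrt{\log n})}\;\leq\;\mu_i(n)\;\leq\;n+O\bigl(n/\sqrt{\log n}\bigr).
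\]
In particular, $\mu_i(n)=(1+o(1))n$. Moreover, $\mu_1(n)>n-6\lfloor\log n\rfloor-6$, and $\mu_1(n)\leq n+1$ whenever $n+1$ is a power of $4$.
\end{theorem}
\begin{proof}
For $m\leq n$ we have $\lambda\leq\lfloor\log n\rfloor+1$ and $9\lambda2^h\leq2^{O(\sqrt{\log n})}$. The lower bounds thus follow from parts~3 and~2 of Theorem~\ref{thm:pos}.

General ADFs realize every non-empty two-valued set under both semantics. So the set $V_1$ of Theorem~\ref{thm:neg} bounds $\mu_1$, and $V_2$ bounds $\mu_2$ and $\mu_3$. For $n=4^r-1$, apply Proposition~\ref{prop:parity} with $d=2r+1$.
\end{proof}

The restriction to two-valued sets is needed for $\mu_2$. \citet{LPS} separate ADFs from BADFs under the preferred semantics by the set $\{\tvt\tvt,\tvt\tvf,\tvf\tvu\}$ over $\{a,b\}$. This witness survives the addition of any number of statements $c$ that are undecided in all three interpretations. An ADF realizes the padded set by adding $\varphi_c=\neg c$. In any realization, $\varphi_b$ equals $b$ whenever $a$ is true, and $\varphi_a$ is false whenever $a$ is false. If $a$ supports $b$, then $\tvf\tvf\tvu\cdots\tvu$ is admissible. If $a$ attacks $b$, then $\tvf\tvt\tvu\cdots\tvu$ is admissible. In neither case is $\tvf\tvu\tvu\cdots\tvu$ preferred.

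Finally, \citet{DDLW} allow a realizing AF to have additional arguments that are never accepted. For BADFs we can say exactly how many such statements may be needed.

\begin{corollary}
Every set of $m\geq1$ two-valued interpretations over $n$ statements becomes the model set of a BADF after adding $\max\{1,m-n\}$ statements that are false in all its members. For each odd $n\geq3$, there is a set with $m=2^{n-1}$ for which no smaller number suffices.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:pos}(1) with Proposition~\ref{prop:parity}.
\end{proof}

So exponentially many always-false statements can be necessary. If the added statements may take arbitrary values and are projected away, linearly many suffice \citep{Strass15}.

\section{Discussion}\label{sec:disc}

We have shown that bipolarity places no restriction on a non-empty set of two-valued interpretations, under the model or the preferred semantics, until the set has about as many members as there are statements. At that size BADFs become weaker than ADFs, and the two semantics also part ways within BADFs. This completes the picture for the four formalisms of \citet{LPS}. Non-empty model sets are always realizable under the preferred semantics for SETAFs and for ADFs, but not for AFs or for BADFs. The answer thus alternates along their expressiveness hierarchy.

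In related work, \citet{HKL} and \citet{AMRZ} identify ADFs with Boolean networks. Models correspond to fixed points, preferred interpretations to minimal trap spaces, and BADFs to locally monotone networks. The families of trap spaces of unrestricted networks are described by \citet{Gadouleau}. In this language, Theorem~\ref{thm:pos} says that any non-empty set of up to $n-2^{O(\sqrt{\log n})}$ configurations can be made the only minimal trap spaces of a locally monotone network with $n$ components. Theorem~\ref{thm:neg} says that larger sets of fixed points can force cyclic attractors in every locally monotone network that has exactly those fixed points.

The lower-order terms in Theorem~\ref{thm:main} remain open. In particular, we do not know whether every set of at most $n$ two-valued interpretations is the model set of a BADF. We proved this only when some statement is constant on the set. We also do not know whether a counterexample like Example~\ref{ex:seven} exists on fewer than seven statements.

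\end{document}
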